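# Transitive Collective Entity Matching and the Number of Bonds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Supermodular entity matchers can be scaled by passing messages between neighborhoods, but the guarantees of that framework cover neither completeness nor the transitivity of matches. We study both. The matcher is a black-box score that is supermodular on the lattice of transitively closed match sets of a similarity graph. For integer scores of polynomially bounded range, we show that the cost of finding the best match set is determined, up to a quasi-polynomial, by the number $\beta$ of *bonds* (minimal cuts) of the graph. On every graph without isolated vertices, $2\beta/3-1$ evaluations are necessary, even with randomization, and $\beta^{O(\log^2\beta)}$ steps suffice. Equivalently, this determines the value-oracle complexity of bounded-range submodular minimization on the lattice of flats of every graphic matroid, up to a quasi-polynomial.

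## 1. INTRODUCTION

*Entity Matching (EM)* asks which records of a data set describe the same object. A collective matcher answers by scoring whole sets of matches and choosing the best one. Any meaningful answer must be transitive.

EXAMPLE 1. *Sort $n$ author references by name, and call two references similar if they fit in a window of $k$ consecutive positions [7]. A model scores each way of clustering the references along similar pairs. It may use coauthors or citations, so a merge at one end of the list can support a merge at the other end. For which $k$ can the best clustering be found efficiently?*

Let $G=(E,S)$ be the graph of entities and similar pairs, with $n=|E|$. For $x\subseteq S$, let $\mathrm{cl}(x)$ consist of the edges of $S$ whose ends are connected in $x$. Call $x$ *closed* if $\mathrm{cl}(x)=x$. Closed sets correspond to partitions of $E$ into connected clusters. They form a lattice $L(G)$, with $x\wedge y=x\cap y$ and $x\vee y=\mathrm{cl}(x\cup y)$.

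TRANSITIVE EM PROBLEM: We are given $G$ and a black box that evaluates a score $F:L(G)\to\mathbb R$. The score is *supermodular*:
$$F(x)+F(y)\le F(x\wedge y)+F(x\vee y)\qquad\text{for all }x,y\in L(G).$$
Find a closed set of maximum score.

The graph restricts only which pairs may be matched. The score may couple any number of decisions, however far apart they are in $G$.

Rastogi, Dalvi and Garofalakis [13] introduced black-box message passing for matchers that are supermodular on all sets of pairs, and proved it sound. They gave no completeness guarantee, and they observed that the transitivity rule falls outside their analysis. Without transitivity, the optimum can be found by submodular minimization [6].

With transitivity the lattice is in general not even modular. Oracle algorithms beyond distributive lattices have concentrated on direct products of small lattices [5, 8, 10]. A recent algorithm of Mizutani [11] handles products of modular lattices in time polynomial in the total size of the factors. For a 2-connected graph, however, $L(G)$ has at least $2^{n-1}$ elements and no nontrivial product decomposition. Even an extension of these algorithms to arbitrary factors would save nothing on it. Appendix B discusses earlier work further.

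**Our Contributions.** A *bond* of $G$ is the set of edges between the two parts of a partition of one component into two connected parts. We show that the number of bonds is, up to a quasi-polynomial, the only obstacle to solving the problem for scores of bounded range.

1. *Generic:* The algorithm works on every graph and uses only evaluations of the score on closed sets.
2. *Sound and Complete:* For integer scores of range $W$, it returns the exact global output of the matcher in $\beta^{O(\log\beta\,\log n)}W^{O(\log n)}$ steps.
3. *Tight up to a Quasi-Polynomial:* For polynomial ranges, a class of graphs admits quasi-polynomial exact matching if and only if its graphs have quasi-polynomially many bonds.

In Example 1, with integer scores of polynomial range, a window of three takes time $n^{O(\log^2 n)}$. A window of four needs $2^{\Omega(n)}$ evaluations.

The lower bound is elementary, and the algorithm is the main contribution. The results are theoretical, and we report no experiments.

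## 2. OVERVIEW

### 2.1 A Transitive Matcher

Let $r(x)$ be $n$ minus the number of components of $(E,x)$, that is, the number of merges made by $x$. A simple supermodular score is
$$F(x)=\sum_A w_A\,[A\subseteq x]-\lambda\, r(x),\qquad w_A,\lambda\ge0 .$$
It rewards groups $A$ of matches that support each other and charges $\lambda$ per merge. Arbitrary negative weights on individual pairs are outside the model. They would encode correlation clustering, which is NP-hard [1].

To see the difficulty, let $G$ be a 6-cycle, cut at opposite vertices $u,v$ into two paths. If we know a bond that separates $u$ from $v$ and avoids the optimum, we delete it. The two paths can then be clustered independently.

Now suppose that the optimum connects $u$ and $v$. In a large graph there can be too many connecting paths to guess one. We could instead *declare* $u$ and $v$ equal, which again makes the two sides independent. But this destroys supermodularity. Let $e_1,e_2,e_3$ be the edges of one path. After the declaration, the join of $\{e_1\}$ and $\{e_2\}$ is $\{e_1,e_2,e_3\}$, and $F=-r$ violates the inequality.

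### 2.2 Our Framework

The framework has three components.

**Black-box Abstraction.** We allow declared equalities, called *links*, and require supermodularity only for joins that the links do not affect. This weaker property survives recursion.

**Neighborhoods.** A graph with few bonds has small separators. Given a separator, we guess a few bonds and delete them. This splits the search space into a product, with one factor per neighborhood. For the right guess, the supermodular inequality holds whenever one of its two arguments contains the optimum.

**Message Passing.** This one-sided inequality is enough to optimize over the product with few calls to approximate optimizers for the factors. The number of calls does not depend on the number of elements of the factors, so we can answer the calls recursively.

#### 2.2.1 Theoretical Properties

A *step* is an evaluation of $F$ or an elementary or arithmetic operation. The *range* of $F$ is $\max F-\min F$. Logarithms are binary.

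THEOREM 1. *Let $G$ be a simple graph with $n$ vertices, none isolated, with $\beta\ge2$ bonds and treewidth $w$.*

1. *(Approximation) Given a supermodular $F:L(G)\to[0,1]$ and $\varepsilon\in(0,1)$, a deterministic algorithm finds $x$ with $F(x)\ge\max F-\varepsilon$ in*
$$\beta^{O(w\log n)}\;n^{O(\log^2 n)}\;\varepsilon^{-O(\log n)}$$
*steps. This is at most $\beta^{O(\log\beta\,\log n)}\varepsilon^{-O(\log n)}$.*
2. *(Exactness) Given an integer-valued supermodular $F$ and a bound $W\ge 2$ on its range, the largest maximizer of $F$ can be found within the same bounds, with $W$ in place of $1/\varepsilon$.*
3. *(Necessity) Suppose that a randomized algorithm finds a maximizer, with probability at least $2/3$, of every integer-valued supermodular score on $L(G)$ of range at most $2n$. Then it makes at least $2\beta/3-1$ evaluations in the worst case.*

The fundamental cuts of a spanning forest are distinct bonds, so $n\le2\beta$. For $W=n^{O(1)}$ the upper bound is therefore $\beta^{O(\log^2\beta)}$.

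## 3. BLACK-BOX ABSTRACTION

We first note that our matchers respond to positive evidence as the well-behaved matchers of [13] do. For closed sets $a\subseteq b$, think of $a$ as the known matches and of $b$ as the matches under consideration. The following is a case of a theorem of Topkis [16].

PROPOSITION 1. *A supermodular score has a largest maximizer $\mathcal E(a,b)$ on each interval $[a,b]$. It is nondecreasing in both $a$ and $b$.*

Thus Theorem 1(2) computes the global output $\mathcal E(\emptyset,S)$. It is sound and complete in the sense of [13].

The recursion needs a more general abstraction. From now on graphs may have parallel edges and isolated vertices. Let $T\subseteq E$ be a set of *terminals*, and let $\tau$ be a set of pairs of terminals, called *links*. Links are not edges of $G$.

Let $\mathrm{cl}_\tau(x)$ consist of the edges of $S$ whose ends are connected in $x\cup\tau$. Call $x$ *$\tau$-closed* if $\mathrm{cl}_\tau(x)=x$. Every $\tau$-closed set is closed. The $\tau$-closed sets form a lattice $L(G,\tau)$, with meet $x\cap y$ and join $\mathrm{cl}_\tau(x\cup y)$.

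DEFINITION 1 (LINKED INSTANCE). *A linked instance is a tuple $(G,T,\tau,F)$, with $F:L(G,\tau)\to[0,1]$, such that*
$$F(y)+F(z)\le F(y\cap z)+F(\mathrm{cl}(y\cup z))\tag{1}$$
*for all $y,z\in L(G,\tau)$ for which $\mathrm{cl}(y\cup z)$ is $\tau$-closed.*

With no links this is the original problem.

DEFINITION 2 (PIVOT). *Let $F$ be a real function on a lattice $L$. An element $p\in L$ is a pivot of $F$ if*
$$F(y)+F(z)\le F(y\wedge z)+F(y\vee z)\qquad\text{for all }y\ge p\text{ and all }z\in L.$$

DEFINITION 3 (LOCAL SCORE). *Let $F$ be a function on $L_1\times\dots\times L_q$. A section of $F$ on $L_i$ is obtained by fixing all coordinates except the $i$-th. A local score is an average of sections on one factor, restricted to an interval of that factor.*

## 4. COVERING

Fix a linked instance $(G,T,\tau,F)$ and a set $X$ with $T\subseteq X\subseteq E$. For each component $C$ of $G-X$, let $\partial C\subseteq X$ be its set of neighbors, and let $S_C$ be the set of edges with an end in $C$. The sets $C\cup\partial C$ are our *neighborhoods*. The sets $S_C$, together with the edges inside $X$, partition $S$.

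A *ceiling* is a $\tau$-closed set $b$. Given a ceiling, define the following.

- $\sigma$ is the set of pairs of vertices of $X$ that are connected in $b\cup\tau$. It contains $\tau$.
- $L_b$ is the lattice of $\sigma$-closed subsets of $b$. As a set, it is contained in $L(G,\tau)$.
- $b_X$ is the set of edges of $b$ with both ends in $X$.
- $G_C$ is the graph $(C\cup\partial C,\;b\cap S_C)$, and $\sigma_C$ is the set of links of $\sigma$ inside $\partial C$.

Every ceiling separates the neighborhoods.

LEMMA 1 (SPLITTING). *The map $(y_C)_C\mapsto b_X\cup\bigcup_C y_C$ is a lattice isomorphism from $\prod_C L(G_C,\sigma_C)$ onto $L_b$.*

We may therefore regard $F$ as a function on this product. It need not be supermodular there, as Section 2.1 shows. The next two lemmas say what remains true.

LEMMA 2 (HEREDITY). *Every local score of $F$ on the factor $L(G_C,\sigma_C)$ is the score of a linked instance on a minor of $G$. That instance has at most $|\partial C|$ terminals and at most $|C|$ other vertices.*

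LEMMA 3 (FEW CEILINGS). *For every $p\in L(G,\tau)$ there is a ceiling $b$ such that*

1. *$p$ lies in $L_b$ and is a pivot of $F$ on $L_b$, and*
2. *$S\setminus b$ is a union of at most $2|X|$ bonds of $G$.*

To choose $X$, we use two published facts.

- If a graph has treewidth at most $w$ and $Y$ is a set of its vertices, then some set of at most $w+1$ vertices is *balanced for $Y$*: after its removal, every component contains at most $|Y|/2$ vertices of $Y$ [14].
- For $t\ge2$, a graph with no $K_{2,t}$ minor has treewidth at most $2t-2$ [2].

LEMMA 4. *If $G$ has $\beta\ge2$ bonds, then every minor of $G$ has at most $\beta$ bonds, and $G$ has treewidth at most $2\log\beta$.*

## 5. MESSAGE PASSING

### 5.1 Chain Message Passing (CMP)

Let $L=L_1\times\dots\times L_q$ be a product of finite lattices, with bottom $\mathbf 0$ and top $\mathbf 1$, and let $F:L\to[0,1]$. Let $h\ge1$ bound both $q$ and the sum of the heights of the factors.

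**Motivation.** Some matches pay off only when many neighborhoods make them together. No neighborhood will make such a match on the basis of established evidence alone. We therefore let each neighborhood publish a whole chain of hypotheses, from "everything matches" down to "nothing matches". Each neighborhood then responds to an average over alignments of the chains.

**Messages.** The message of factor $i$ is a nonincreasing sequence $u_i:\mathbb Z\to L_i$. It equals the top $1_i$ for $j\le0$ and the bottom $0_i$ for large $j$. A pair $(i,j)$ is a *jump* if $u_i(j-1)\ne u_i(j)$. There are at most $h$ jumps in total.

Let $N>q$ be a prime. For $s\in\{0,\dots,N-1\}$, put $o_i(s)=is \bmod N$ and
$$U_s(k)=\big(u_1(k-o_1(s)),\dots,u_q(k-o_q(s))\big)\in L.$$
Write $U[i\leftarrow y]$ for $U$ with coordinate $i$ replaced by $y$. The local score of a jump $(i,j)$ is
$$g_{ij}(y)=\frac1N\sum_{s=0}^{N-1}F\big(U_s(j+o_i(s))[i\leftarrow y]\big),\qquad u_i(j)\le y\le u_i(j-1).$$

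---

**Algorithm 1** CMP. **Inputs:** $F$ on $L_1\times\dots\times L_q$, bound $h$, accuracy $\varepsilon\in(0,1)$

1. Let $N$ be the least prime with $N\ge8h^3/\varepsilon$, and let $R=\lceil4N/\varepsilon\rceil$.
2. Set $u_i(j)=1_i$ for $j\le0$, and $u_i(j)=0_i$ for $j\ge1$.
3. Repeat $R$ times:
   - For each jump $(i,j)$, make a *local call*: find $y_{ij}$ that maximizes $g_{ij}$ to within $\varepsilon/(4h)$.
   - Set $u_i(j)\leftarrow y_{ij}$ for all these jumps simultaneously.
4. Return the best of the points $U_s(k)$ with $0\le s<N$ and $1\le k\le R+N$.

---

THEOREM 2. *The output $x$ of CMP satisfies $F(x)\ge F(p)-\varepsilon$ for every pivot $p$ of $F$.*

**Running Time.** CMP makes at most $hR=O(h^4/\varepsilon^2)$ local calls. One evaluation of a local score costs $N=O(h^3/\varepsilon)$ evaluations of $F$. The remaining work consists of $(h/\varepsilon)^{O(1)}$ evaluations and operations on lattice elements.

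### 5.2 Recursive Message Passing (RMP)

In this subsection $n$, $\beta$ and $w$ always refer to the original graph.

---

**Algorithm 2** RMP. **Inputs:** linked instance $(G,T,\tau,F)$ with $G=(E,S)$, accuracy $\varepsilon$

1. By exhaustive search, find a smallest set $X_1$ balanced for $E\setminus T$ and a smallest set $X_2$ balanced for $T$. Put $X=T\cup X_1\cup X_2$.
2. List the bonds of $G$.
3. For every $\tau$-closed $b$ such that $S\setminus b$ is a union of at most $2|X|$ bonds, run CMP on $L_b$ with $h=n$ and accuracy $\varepsilon$. Answer each local call by RMP with accuracy $\varepsilon/(4n)$, using Lemma 2. If $X=E$, then $L_b=\{b\}$ and no call is needed.
4. Return the best set found.

---

The choice $h=n$ is valid. There are at most $n$ factors, and $r$ strictly increases along every chain in $L_b$.

THEOREM 3. *Start RMP on the original graph with no terminals. Every instance that arises is a linked instance on a minor of that graph, with $|X|\le6(w+1)$. The recursion has depth at most $D=\lfloor\log n\rfloor+1$. Every call returns a set whose score is within its accuracy of the maximum.*

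**Running Time.** By Lemma 4, a call tries at most $(\beta+1)^{12(w+1)}$ ceilings. Step 1 takes $n^{w+O(1)}$ steps. The minimal cuts between two given vertices can be listed in polynomial time per cut [17]. Doing so for the ends of every edge lists all bonds in $\beta n^{O(1)}$ steps.

Every accuracy that occurs is at least $\varepsilon_D=\varepsilon/(4n)^D$. Hence, for an absolute constant $c$, a call performs at most
$$\Lambda=(\beta+1)^{12(w+1)}\,n^{w}\,(n/\varepsilon_D)^{c}$$
operations, evaluations of its own score, and recursive calls. An evaluation at depth $d$ costs at most $\Lambda^d$ steps. The total is therefore $\Lambda^{O(D)}$.

Since $n\le2\beta$ and $w\ge1$, this is the first bound of Theorem 1(1). The second follows from $w\le2\log\beta$.

For Theorem 1(2), replace $F$ by $F'(x)=(|S|+1)F(x)+|x|$. This score is supermodular and integer-valued, and its range is at most $W'=(|S|+1)(W+1)$. Its unique maximizer is the largest maximizer of $F$. Apply part 1 to $(F'-F'(\emptyset)+W')/(2W')$ with $\varepsilon=1/(4W')$. The error in $F'$ is at most $1/2$, so it is zero.

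## 6. WHICH GRAPHS SCALE

We now prove Theorem 1(3). Let $m=r(S)$. Since $G$ is simple and $\beta\ge2$, we have $m\ge2$. Let $H$ be the complement of a bond. It is closed, it has $r(H)=m-1$, and the only closed sets containing it are $H$ and $S$. Define
$$F_H(x)=(2m-1)[H\subseteq x]-2r(x),\qquad F_0(x)=(2m-1)[S\subseteq x]-2r(x).$$
Both scores are supermodular (Appendix A) and have range at most $2n$. They differ only at $H$. Moreover, $F_H(H)=1$, while all other values of $F_H$ are at most $0$.

Fix the random choices of an algorithm that makes at most $Q$ evaluations, and run it on $F_0$. With these choices it can succeed on $F_H$ only if that run evaluates $H$ or outputs $H$. This covers at most $Q+1$ of the $\beta$ choices of $H$. Averaging gives $(Q+1)/\beta\ge2/3$. □

The bound also applies to message-passing schemes whose local runs can be simulated by evaluations. For instance, a run that optimizes over the clusterings of $k$ entities, with everything else fixed, amounts to at most $k^k$ evaluations.

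COROLLARY 1. *Fix $c\ge2$ and a class $\mathcal G$ of simple graphs. Consider Transitive EM on $\mathcal G$ for integer supermodular scores of range at most $n^c$. The following are equivalent:*

1. *a deterministic algorithm solves it in $2^{(\log n)^{O(1)}}$ steps;*
2. *a bounded-error randomized algorithm solves it with $2^{(\log n)^{O(1)}}$ evaluations;*
3. *the graphs of $\mathcal G$ have $2^{(\log n)^{O(1)}}$ bonds.*

This follows from Theorem 1 after deleting isolated vertices.

**Outerplanar graphs.** In a maximal outerplanar graph, the two sides of a bond are arcs of the outer cycle, since otherwise two disjoint paths would cross. By Lemma 4, every outerplanar graph thus has at most $\binom n2$ bonds. Exact matching for polynomial ranges takes $n^{O(\log^2n)}$ steps.

**Sliding windows.** In Example 1, a window of three gives a strip of triangles, which is outerplanar. For a window of four, group the references into pairs $\{2i-1,2i\}$, and put one member of each pair on each side. If $n$ is odd, put the last reference on either side. Consecutive pairs are completely joined, so both sides are connected. This gives at least $2^{\lfloor n/2\rfloor-1}$ bonds. Bounded degree and bounded treewidth together are therefore not enough for tractability.

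**What remains open.** We do not know whether $\beta^{O(1)}$ steps always suffice, or whether the dependence on $W$ can be made polylogarithmic. When $\beta$ is about $2^{\sqrt n}$ or more, our general upper bound is no better than enumeration.

## APPENDIX

## A. SUPERMODULARITY OF MATCHERS

PROPOSITION 2. *The following functions, and their nonnegative combinations, are supermodular on $L(G)$:*

1. *$[A\subseteq x]$, for any $A\subseteq S$;*
2. *$-r(x)$;*
3. *$r(x\cap\Delta)$, for the edge set $\Delta$ of a triangle.*

**Proof.** For (1), if $A$ lies in one of $x,y$, then it lies in $x\vee y$. If it lies in both, then it also lies in $x\wedge y$.

Part (2) follows from submodularity of the graphic rank function and the identity $r(x\vee y)=r(x\cup y)$.

For (3), a closed set contains zero, one or three edges of $\Delta$, with values $0$, $1$ and $2$. If $x\cap\Delta$ and $y\cap\Delta$ are comparable, the inequality follows from monotonicity. Otherwise they are different single edges, and it reads $1+1\le0+2$. □

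The third function penalizes each distinct entity among three records. It is not the restriction of any supermodular function on all subsets of $S$, since such a function would have value at least $3$ on $\Delta$. So our scores cannot in general be extended to set functions and passed to ordinary submodular minimization.

**Proof of Proposition 1.** Let $x$ be optimal on $[a,b]$ and $y$ optimal on $[a',b']$, where $a\subseteq a'$ and $b\subseteq b'$. Then $x\wedge y\in[a,b]$ and $x\vee y\in[a',b']$, so
$$F(x\vee y)\ge F(y)+F(x)-F(x\wedge y)\ge F(y).$$
Thus $x\vee y$ is optimal on $[a',b']$. Equal intervals give the existence of a largest maximizer, and the general case gives monotonicity. □

## B. A BRIEF SURVEY OF RELATED TECHNIQUES

• *Products of lattices.* Krokhin and Larose [8] found constructions on lattices that preserve oracle tractability. Kuivinen [10] gave a pseudo-polynomial algorithm for products of diamonds, and Fujishige et al. [5] gave a polynomial one. In our setting, these cover graphs made of disjoint triangles. Mizutani's algorithm [11] for products of modular lattices is strongly polynomial, and so is better than ours where both apply. Thapper and Živný [15] handle arbitrary finite lattices when the function is an explicit sum of terms of bounded arity.

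• *Partitions.* Partition objectives that sum a submodular set function over the clusters can be minimized by Dilworth truncation; see Narayanan [12]. We assume no such decomposition.

• *Ingredients of our proof.* The telescoping inequality (4) below is the order-dual form of Edmonds' greedy bound [4], versions of which are used on lattices in [10, 11]. The potential $\Phi$ is a discrete Lovász extension, averaged over shifts. The averaging is in the spirit of randomized smoothing [3] and of spatial coupling [9]. Recording the connectivity of a separator is standard in algorithms on tree decompositions. The lower bound is the usual argument that hides a single optimum.

To our knowledge, the new elements are linked instances, the use of pivots in a reduction whose local calls can be answered recursively, and Lemma 3, which ties this reduction to bonds.

## C. PROOFS

### C.1 Covering

The sets $b\cup\sigma$ and $b\cup\tau$ have the same components, so a ceiling $b$ is $\sigma$-closed. In particular, $\mathrm{cl}_\sigma(y)\subseteq b$ for every $y\subseteq b$.

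**Proof of Lemma 1.** Write $\mathrm{cl}^C$ for the $\sigma_C$-closure in $G_C$. We claim that, for every $y\subseteq b$,
$$\mathrm{cl}_\sigma(y)=b_X\cup\bigcup_C\mathrm{cl}^C(y\cap S_C).\tag{2}$$
The ends of an edge of $b_X$ are linked in $\sigma$, and $\sigma_C\subseteq\sigma$. This gives the inclusion $\supseteq$.

Conversely, let $e\in\mathrm{cl}_\sigma(y)\setminus b_X$. Then $e\in b\cap S_C$ for some $C$. Take a path in $y\cup\sigma$ between the ends of $e$. If it avoids $X$, it lies in $y\cap S_C$.

Otherwise, let $v$ and $v'$ be its first and last vertices in $X$. Both lie in $\partial C$, and the portions before $v$ and after $v'$ lie in $y\cap S_C$. The vertices $v,v'$ are connected in $b\cup\sigma$, so they are equal or linked in $\sigma_C$. Hence $e\in\mathrm{cl}^C(y\cap S_C)$, which proves (2).

By (2), a set $y\subseteq b$ is $\sigma$-closed exactly when it contains $b_X$ and each $y\cap S_C$ lies in $L(G_C,\sigma_C)$. The stated map is therefore a bijection that preserves inclusion in both directions. □

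**Proof of Lemma 2.** Let $g$ be a local score on an interval $[a_0,a_1]$ of $L(G_C,\sigma_C)$. Obtain $G'$ from $G_C$ by deleting the edges outside $a_1$ and contracting those in $a_0$. Let $T'$ and $\tau'$ be the images of $\partial C$ and $\sigma_C$, discarding links whose ends coincide. The bounds on the numbers of vertices are immediate.

The map $y\mapsto y\setminus a_0$ identifies $[a_0,a_1]$ with $L(G',\tau')$. We verify Definition 1 under this identification.

Take $y,z\in[a_0,a_1]$, and let $y\vee z$ be their join in $L(G_C,\sigma_C)$. The premise of (1) in $G'$ says that the ends of every edge of $y\vee z$ are connected in $y\cup z$, without links.

Consider one section $y\mapsto F(y\cup d)$, where $d$ consists of $b_X$ and the fixed coordinates of the other factors. The premise gives
$$(y\vee z)\cup d\subseteq\mathrm{cl}(y\cup z\cup d).$$
By Lemma 1 the left side is $\sigma$-closed, and hence closed. It contains $y\cup z\cup d$, so equality holds. In particular, $\mathrm{cl}(y\cup z\cup d)$ is $\tau$-closed. Thus (1) applies in $G$ and gives
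$$F(y\cup d)+F(z\cup d)\le F((y\cap z)\cup d)+F((y\vee z)\cup d).$$
Averaging over the sections proves (1) for $g$. □

**Proof of Lemma 3.** Among the $\tau$-closed sets that contain $p$, choose an inclusion-maximal $b$ with the following property:

> (∗) Any two vertices of $X$ that are connected in $b$ are connected in $p$.

Connectivity in (∗) uses edges only, not links. Such a $b$ exists, because $p$ itself qualifies.

*Part 1.* We claim that $\mathrm{cl}_\sigma(y)=\mathrm{cl}(y)$ whenever $p\subseteq y\subseteq b$.

Let $e\in\mathrm{cl}_\sigma(y)$, and take a path in $y\cup\sigma$ between its ends. If it uses no link, then $e\in\mathrm{cl}(y)$. Otherwise, let $v$ and $v'$ be its first and last vertices in $X$. The portions before $v$ and after $v'$ lie in $y\subseteq b$, and $e\in b$. So $v$ and $v'$ are connected in $b$. By (∗) they are connected in $p\subseteq y$. Hence $e\in\mathrm{cl}(y)$, which proves the claim.

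Taking $y=p$ shows that $p\in L_b$. Now let $y,z\in L_b$ with $y\supseteq p$. By the claim, their join in $L_b$ equals $\mathrm{cl}(y\cup z)$. This set is $\sigma$-closed, and hence $\tau$-closed, so (1) applies. Thus $p$ is a pivot.

*Part 2.* Call the components of $(E,b)$ *clusters*. A cluster is *anchored* if it meets $X$, and *free* otherwise. Since $b$ is closed, every edge outside $b$ joins two different clusters.

Let $e\notin b$ join a free cluster $K$ to a cluster $K'$. Since $K$ contains no terminal, it is a component of $b\cup\tau$. Let $Z$ be the component of $b\cup\tau$ that contains $K'$. Then $\mathrm{cl}_\tau(b\cup\{e\})$ consists of $b$ and all edges between $K$ and $Z$.

By maximality, this set violates (∗). All its new edges touch $K$, so $K$ is adjacent to two different anchored clusters inside $Z$. In particular $K'$ is not free, for otherwise $Z=K'$. We have shown two things:

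- No edge joins two free clusters.
- Every free cluster $K$ that is not a whole component of $G$ is adjacent to two different anchored clusters, say $A_1(K)$ and $A_2(K)$.

For $t=1,2$, merge every such $K$ into $A_t(K)$, and let $b_t$ be the set of edges inside the resulting connected clusters. An edge between different anchored clusters lies in neither $b_t$. An edge between a free cluster $K$ and an anchored cluster lies in at most one $b_t$, since $A_1(K)\ne A_2(K)$. Therefore $b=b_1\cap b_2$.

Every cluster of $b_t$ meets $X$ or is a whole component of $G$. A spanning forest of the contracted graph $G/b_t$ thus has at most $|X|$ edges. Its fundamental cuts are bonds of $G/b_t$, and hence of $G$, and their union is $S\setminus b_t$. Taking both values of $t$ expresses $S\setminus b$ as a union of at most $2|X|$ bonds. □

**Proof of Lemma 4.** Bonds are the minimal nonempty edge cuts. Every bond of $G/e$ is a bond of $G$, and every bond of $G-e$ has the form $B\setminus\{e\}$ for a bond $B$ of $G$. Deleting an isolated vertex changes nothing. So taking minors does not increase the number of bonds.

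The graph $K_{2,t}$ has at least $2^t$ bonds: separate the two vertices on one side, and assign each of the other $t$ vertices to either of them. Hence $G$ has no $K_{2,t}$ minor for $t=\lfloor\log\beta\rfloor+1\ge2$. By [2], its treewidth is at most $2\lfloor\log\beta\rfloor$. □

### C.2 Chain Message Passing

**Proof of Theorem 2.** For a family of messages $u$, define
$$\Phi_s(u)=\sum_{k\ge1}\big(F(U_s(k))-F(\mathbf 0)\big),\qquad \Phi(u)=\frac1N\sum_s\Phi_s(u).$$
Only finitely many terms are nonzero.

A *move* from $u$ is a family $v$ with $u_i(j)\le v_i(j)\le u_i(j-1)$ for all $i,j$. A move changes values only at jumps. It is again a family of messages, since $v_i(j+1)\le u_i(j)\le v_i(j)$. Each round of CMP is a move, so after $t$ rounds we have $u_i(j)=0_i$ for $j>t$.

Let $V_s$ be defined from $v$ as $U_s$ is from $u$. The *local gain* of the move is
$$\Gamma(v)=\sum_{\text{jumps }(i,j)}\big(g_{ij}(v_i(j))-g_{ij}(u_i(j))\big).$$

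*Step 1: local gains add up.* We show that every move satisfies
$$|\Phi(v)-\Phi(u)-\Gamma(v)|\le h^3/N\le\varepsilon/8.\tag{3}$$
For a fixed $s$, the jump $(i,j)$ affects only the term $k=j+o_i(s)$ of $\Phi_s$. Call $s$ *good* if these positions are distinct for all jumps. For a good $s$, the difference $\Phi_s(v)-\Phi_s(u)$ equals
$$\Gamma_s=\sum_{\text{jumps }(i,j)}\Big(F\big(U_s(j+o_i(s))[i\leftarrow v_i(j)]\big)-F\big(U_s(j+o_i(s))\big)\Big).$$
The average of $\Gamma_s$ over all $s$ is $\Gamma(v)$.

Two jumps of the same factor never share a position. Jumps $(i,j)$ and $(i',j')$ with $i\ne i'$ share one only if $(i-i')s\equiv j'-j\pmod N$. This has one solution $s$, because $N>q$ is prime. So at most $h^2/2$ values of $s$ are not good. For every $s$, both $|\Phi_s(v)-\Phi_s(u)|$ and $|\Gamma_s|$ are at most $h$. This proves (3).

*Step 2: a pivot supplies a good move.* Consider the move
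$$v_i(j)=(p_i\vee u_i(j))\wedge u_i(j-1).$$
Fix $s$ and drop it from $U_s$ and $V_s$. Then $V(k)=(p\vee U(k))\wedge U(k-1)$. The pivot inequality, with $y=p\vee U(k)$ and $z=U(k-1)$, gives
$$F(p\vee U(k))+F(U(k-1))\le F(V(k))+F(p\vee U(k-1)).$$
Choose $J\ge 1$ with $U(J-1)=\mathbf 0$, and sum over $1\le k\le J$. Since $U(0)=\mathbf 1$ and $U(J)=\mathbf 0$, the sum telescopes to
$$F(p)+\sum_{k=1}^{J-1}F(U(k))\le\sum_{k=1}^{J}F(V(k)).$$
Also $V(k)=\mathbf 0$ for $k\ge J$. Subtracting $JF(\mathbf 0)$ and averaging over $s$, we obtain
$$\Phi(v)-\Phi(u)\ge F(p)-F(\mathbf 0).\tag{4}$$

*Step 3: every round makes progress.* The local gain is a sum of at most $h$ terms that can be optimized separately. So the move made by CMP has local gain at least $\Gamma(v)-\varepsilon/4$, where $v$ is the move of Step 2. Apply (3) to both moves and use (4). Each round then changes $\Phi$ by at least
$$F(p)-F(\mathbf 0)-\varepsilon/2 .$$

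*Step 4: some point is good.* Initially $U_s(k)=\mathbf 0$ for $k\ge N$, so $\Phi\ge-N$. At the end, $U_s(k)=\mathbf 0$ for $k\ge R+N$.

Put $\gamma=F(x)-F(\mathbf 0)$, where $x$ is the output. The point $\mathbf 0$ is among the candidates, so $0\le\gamma\le1$. The final potential is at most $(R+N)\gamma\le R\gamma+N$. Hence
$$R\gamma+N\ge-N+R\big(F(p)-F(\mathbf 0)-\varepsilon/2\big).$$
Since $2N/R\le\varepsilon/2$, we conclude that $F(x)\ge F(p)-\varepsilon$. □

### C.3 Recursive Message Passing

**Proof of Theorem 3.** By Lemma 2 and induction, every instance is a linked instance on a minor of the original graph. Its treewidth is at most $w$, so $|X_1|,|X_2|\le w+1$.

*Terminals.* We show that $|T|\le4(w+1)$ throughout, which gives $|X|\le6(w+1)$. It holds initially. Let $C$ be a component of $G-X$, and let $C^*$ be the component of $G-X_2$ that contains it. Every vertex of $\partial C$ lies in $X_1$, in $X_2$, or in $T\cap C^*$. Therefore
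$$|\partial C|\le2(w+1)+|T|/2\le4(w+1),$$
and Lemma 2 carries the bound to the next level.

*Depth.* Each $C$ consists of non-terminals and lies in one component of $G-X_1$. So it contains at most half of the non-terminals. By Lemma 2, an instance at depth $d$ has at most $n/2^d$ non-terminals. At depth $D$ it has none, so $X=E$ and there are no further calls.

*Accuracy.* We use induction from the deepest calls upward. Let $p$ maximize $F$ on $L(G,\tau)$. By Lemma 3, RMP tries a ceiling $b$ for which $p$ is a pivot on $L_b$. If $X=E$, then $L_b=\{p\}$ and we are done.

Otherwise, Lemma 1 presents $L_b$ as a product. By Lemma 2 and the induction hypothesis, all local calls are answered to within $\varepsilon/(4n)$. By Theorem 2, CMP returns a set of score at least $F(p)-\varepsilon$. Every candidate, for every ceiling, lies in $L(G,\tau)$, and RMP returns the best of them. □

Together with the running-time analysis in Section 5.2 and the lower bound in Section 6, this completes the proof of Theorem 1.
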